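# Sampled Fictitious Play and Optimal Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Tewari have shown that fictitious play becomes Hannan consistent when the player best-responds to a *random subset* of the past rounds. Their regret bound for $N$ actions and $T$ rounds is $O(N^2\sqrt{T\ln\ln T})$, and they asked whether some sampling scheme attains the optimal rate $\sqrt{T\ln N}$. We first show that one does, with the optimal leading constant: a scheme that looks at past payoffs has regret at most $\sqrt{(T/2)\ln N}+B_T$, where $B_T$ is only *logarithmic* in $T$. We obtain $B_T=O(N^{3/2}\sqrt{\ln N}\,\ln T)$ for any tie-breaking rule, $B_T=O(N\ln(N+T))$ for deterministic rules, and $B_T=O(d^2\ln T)$ in games of rank $d$, whatever $N$. The reason is that every action, even one that is never a best response, can be *shadowed*: best responses to subsets of the past can be mixed so that the total shortfall against this action is at most $B_T$. Second, we show that shadows also carry the standard bounds on internal, swap and tracking regret over to sampled fictitious play. Finally, we prove that every scheme has regret $\Omega(\min\{T,N\})$, and that schemes which ignore the payoffs have regret $\Omega(\sqrt{NT})$. For deterministic tie-breaking, this determines the minimax regret for all $N$ and $T$, up to constants and a factor $\ln N$ on the additive term.

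## 1 Introduction

Fictitious play, or follow the leader, best-responds to the whole history of a repeated game, and can suffer linear regret. The classical remedy adds noise to the cumulative payoffs (Hannan, 1957; Kalai & Vempala, 2005). *Sampled* fictitious play leaves the payoffs untouched and best-responds to a random subset of the history (Kaniovski & Young, 1995; Lambert et al., 2005; Gilliland & Jung, 2006). In learning terms, the learner is plain empirical risk minimisation, and the only freedom is the choice of its training set. Li & Tewari (2018) proved that this freedom suffices for Hannan consistency: keeping each round with probability $1/2$ gives regret $O(N^2\sqrt{T\ln\ln T})$.

Two of their questions concern what other sampling schemes can do. The first is whether any scheme attains the optimal rate $\sqrt{T\ln N}$. The second is whether sampling can control stronger notions, such as internal and tracking regret. The closest result that we know of is the Leaders algorithm of Hazan & Koren (2016). It plays former leaders, so it can be read as a scheme that samples prefixes of the history, with regret $O(\sqrt{NT\ln(NT)})$. The obstacle to doing better is that most actions may be unavailable. An action that has been slightly dominated so far is a best response to no nonempty subset, although it may turn out to be the best one.

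We answer both questions, through four contributions. The first is a simulation result. For any target action, we build a scheme whose shortfall against the target, summed over all rounds in which it is positive, grows only logarithmically with $T$. We call this scheme a *shadow* of the target. It draws a point from the convex hull of all subset sums of past payoff vectors, favouring points at which the target nearly leads. Each shortfall forces the weighted volume of the hull to grow, and this volume is at most polynomial in $T$.

Our second contribution makes the shortfall nearly linear in $N$ when ties are broken deterministically. It pairs a logarithmic barrier with a rounding procedure that is most accurate on the actions closest to the lead.

Third, we run standard algorithms on the shadows in place of the actions. This gives regret $\sqrt{(T/2)\ln N}$ plus a term logarithmic in $T$, in exactly the protocol of Li and Tewari. The same holds for the usual bounds on internal, swap and tracking regret, and for bounds that depend on the geometry of the game.

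Our fourth contribution is a pair of lower bounds. An additive term of order $N$ is unavoidable. So is looking at the payoffs: if the first question is restricted to schemes that ignore them, its answer is negative.

Several of our tools have precedents. Averaging the gradient of a potential over a random point is standard for perturbed leaders (Kalai & Vempala, 2005; Abernethy et al., 2014). Volumes of thickened bodies and log-concave weights serve as potentials in contextual search (Liu et al., 2021; Paes Leme et al., 2022), where a set of candidate parameters shrinks. Here a set of attainable payoff sums grows. The rounding method is that of Beck & Fiala (1981), and log-barrier weights appear in Foster et al. (2016).

In §2 we define sampling schemes and shadows. We construct shadows in §3, derive regret bounds in §4, give lower bounds in §5 and conclude in §6. All proofs are gathered in the appendix.

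## 2 Games and sampling schemes

Let $[m]=\{1,\dots,m\}$ and $z_+=\max\{z,0\}$, and let $\triangle_N$ be the probability simplex, with $N\ge2$. For $x\in\mathbb R^N$ we write $\max x=\max_k x(k)$.

At round $t$ the player picks an action in $[N]$. She then observes the payoff vector $g_t\in[0,1]^N$ determined by her opponents' moves. All payoff vectors lie in a known subspace $E\subseteq\mathbb R^N$ of dimension $d\ge1$. One can always take $E=\mathbb R^N$. In a matrix game, $d$ can be taken to be the rank of the player's payoff matrix.

A *tie-breaking rule* assigns to each nonempty $A\subseteq[N]$ a distribution on $A$. It is fixed and known, and it is *deterministic* if all these distributions are point masses. Li and Tewari use the uniform rule. For a set $I$ of rounds, let
$$\pi_I=\sum_{s\in I}g_s,$$
and let the *response* $b(I)\in\triangle_N$ be the distribution that the rule assigns to $\arg\max_k\pi_I(k)$. Thus $\langle b(I),\pi_I\rangle=\max\pi_I$. For $I=\emptyset$ all actions are tied.

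**Definition 1.** A *sampling scheme* maps each history $(g_1,\dots,g_{t-1})$ to a distribution $q_t$ on the subsets of $[t-1]$. At round $t$, the player draws $I\sim q_t$ and then an action from $b(I)$. The scheme is *blind* if $q_t$ does not depend on the payoff vectors.

The player's mixed action is $p_t=\sum_I q_t(I)\,b(I)$. Sampling schemes therefore correspond to the online algorithms that obey the constraint
$$p_t\in C_{t-1},\qquad\text{where } C_t=\mathrm{conv}\{b(I):I\subseteq[t]\}. \tag{1}$$
The regret is
$$R_T=\max_{j\in[N]}\sum_{t=1}^T\big(g_t(j)-\langle p_t,g_t\rangle\big).$$
Our upper bounds hold for every payoff sequence, and hence against adaptive opponents. With fresh randomness at each round, the Hoeffding–Azuma inequality bounds the realised regret by $R_T+\sqrt{(T/2)\ln(1/\delta)}$ with probability at least $1-\delta$.

**Definition 2.** A sampling scheme with mixed actions $\nu^j_t$ is a *shadow* of action $j$ with *shortfall* $B_T$ if, for every $T$ and every payoff sequence,
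$$\sum_{t=1}^T\zeta^j_t\le B_T,\qquad\text{where }\zeta^j_t=\big(g_t(j)-\langle\nu^j_t,g_t\rangle\big)_+ . \tag{2}$$

The sum in (2) is a ReLU loss. By the equivalence between this loss and the maximum over subset sums (Nock, 2015), condition (2) says that
$$\sum_{t\in J}\big(g_t(j)-\langle\nu^j_t,g_t\rangle\big)\le B_T\qquad\text{for all }J\subseteq[T]. \tag{3}$$
A shadow is thus nearly as good as its target on *every* set of rounds.

We shall work with the convex hull of the subset sums, which is the zonotope
$$P_t=\Big\{\sum_{s\le t}w_sg_s:\ w\in[0,1]^t\Big\},\qquad P_0=\{0\}.$$
Its points are close to subset sums, with errors that do not depend on $t$. Put
$$\Delta=\min\Big\{d/2,\ \sqrt{(d/2)\ln(2N)}\Big\}.$$

**Lemma 1.** *Let $x\in P_t$.*

*(i) Some $I\subseteq[t]$ satisfies $\|\pi_I-x\|_\infty\le\Delta$.*

*(ii) For any actions $i,k_1,\dots,k_n$, some $I\subseteq[t]$ satisfies*
$$\pi_I(i)-\pi_I(k_r)\ \ge\ x(i)-x(k_r)-r\qquad\text{for all }r\in[n].$$

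(Proved in the Appendix, Subsection 7.1.)

## 3 Shadowing with (sampled) best responses

Algorithm 1 takes a sequence of convex potentials $\Psi_t:\mathbb R^N\to\mathbb R$, where $\Psi_t$ is determined by the first $t$ rounds and has its subgradients in $C_t$. Each one is a substitute for the function $\max x$, whose own subgradients need not satisfy (1). Densities and integrals refer to Lebesgue measure on $E$, and $\oplus$ denotes the Minkowski sum.

> **Algorithm 1: Shadow**
>
> **Input** target $j$; parameter $\beta>0$; potentials $\Psi_0,\Psi_1,\dots$
>
> Step 1: let $Z_0\leftarrow\{x\in E:\|x\|_\infty\le1\}$.
>
> Step 2: **for** $t=1,2,\dots$
>
> - Step 2.1: draw $x\in Z_{t-1}$ with density proportional to $\exp\big(-\beta(\Psi_{t-1}(x)-x(j))\big)$.
> - Step 2.2: draw $I\subseteq[t-1]$ so that $\mathbb E[b(I)\mid x]$ is a subgradient of $\Psi_{t-1}$ at $x$.
> - Step 2.3: play $b(I)$, observe $g_t$, and let $Z_t\leftarrow Z_{t-1}\oplus[0,g_t]$.

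Note that $Z_t=Z_0\oplus P_t$. The next lemma is the core of the analysis. It bounds the shortfall in one round by the relative weight of the layer that this round adds to the body.

**Lemma 2.** *Let $Z\subset E$ be compact and convex, with nonempty interior in $E$. Let $\Psi:\mathbb R^N\to\mathbb R$ be convex, with a measurable choice of subgradients $p(x)\in\triangle_N$. Put*
$$f(x)=e^{-\beta(\Psi(x)-x(j))},\qquad \nu=\frac{\int_Z p\,f}{\int_Z f}.$$
*Then every $g\in E\cap[0,1]^N$ satisfies*
$$\big(g(j)-\langle\nu,g\rangle\big)_+\int_Zf\ \le\ \frac{e^\beta}{\beta}\int_{(Z\oplus[0,g])\setminus Z}f .$$

(Proved in the Appendix, Subsection 7.2.) We use two families of potentials. The first is the support function of $C_t$,
$$\Psi_t(x)=\max_{I\subseteq[t]}\langle b(I),x\rangle. \tag{4}$$
Step 2.2 then picks the first maximiser in some fixed ordering of the subsets.

**Theorem 1 (shadowing with any tie-breaking rule).** *With potentials (4) and $\beta=1/(2\Delta+4)$, Algorithm 1 is a shadow of $j$ with shortfall*
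$$B_T=6(\Delta+2)\,d\,\ln(2T+2).$$

(Proved in the Appendix, Subsection 7.3.) The bound is $O(d^2\ln T)$ however many actions there are. It is also $O(N^{3/2}\sqrt{\ln N}\,\ln T)$ in every game.

The factor $\Delta$ comes from rounding all coordinates equally well. We now remove it for deterministic rules. Each $b(I)$ is then a single action, and we let
$$K_t=\{b(I):I\subseteq[t]\}\subseteq[N]$$
be the set of available actions. These sets increase with $t$, and $|K_0|=1$. For nonempty $K\subseteq[N]$, define
$$\Phi_K(x)=\min_{\lambda>\max_{k\in K}x(k)}\Big\{\lambda-\sum_{k\in K}\ln\big(\lambda-x(k)\big)\Big\}. \tag{5}$$
This function is convex, as a partial minimum of a jointly convex function. The minimiser $\lambda_K(x)$ is the unique solution in the stated range of
$$\sum_{k\in K}\frac1{\lambda-x(k)}=1. \tag{6}$$
The gradient of $\Phi_K$ has coordinates $1/(\lambda_K(x)-x(k))$ on $K$ and zero elsewhere, so it is a distribution on $K$. With $\Psi_t=\Phi_{K_t}$, Step 2.2 draws an action from this distribution and returns a subset whose response is that action.

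The level $\lambda_{K_t}$ is computed from the available actions only, yet it bounds *all* actions throughout the zonotope.

**Lemma 3.** *For a deterministic rule, $\max x\le\lambda_{K_t}(x)$ for every $x\in P_t$.*

(Proved in the Appendix, Subsection 7.4.) As a consequence, the potential rises by at most a constant when new actions become available, which happens at most $N-1$ times.

**Theorem 2 (shadowing with a deterministic rule).** *With $E=\mathbb R^N$, $\Psi_t=\Phi_{K_t}$ and $\beta=1$, Algorithm 1 is a shadow of $j$ with shortfall*
$$B_T=20N+8N\ln(N+T+2).$$

(Proved in the Appendix, Subsection 7.5.) Neither shadow needs to know $T$.

As written, potential (4) enumerates subsets. The scheme of Theorem 2 can avoid this, because its proof only needs nested sets of available actions, starting from $K_0$, that satisfy the inequality of Lemma 3. To maintain such a set $K$, maximise the concave function $x(i)-\lambda_K(x)$ over $P_t$ for each $i$. Whenever a maximum is positive, Lemma 1(ii) produces a subset whose response is outside $K$, and we add this response to $K$. A round then consists of convex programs, Gaussian elimination and one draw from a log-concave density. We do not analyse the running time further.

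## 4 Learning with shadows

Fix a shadow of each action, with common shortfall $B_T$ given by Theorem 1 or Theorem 2. Since $C_{t-1}$ is convex, any mixture of the shadows is again a sampling scheme. We may therefore treat the shadows as experts, with payoffs
$$\hat g_t(j)=\langle\nu^j_t,g_t\rangle\in[0,1].$$

**Theorem 3.** *For every horizon $T$, each of the following guarantees is achieved by a sampling scheme.*

*(i) (**External regret**.) If an unconstrained algorithm has regret at most $V_T$ on all sequences in $[0,1]^N$, then $R_T\le V_T+B_T$. In particular,*
$$R_T\le\sqrt{(T/2)\ln N}+B_T. \tag{7}$$

*(ii) (**Tracking regret**.) Given $m$, all sequences of actions $j_1,\dots,j_T$ with at most $m$ switches satisfy*
$$\sum_{t=1}^T\big(g_t(j_t)-\langle p_t,g_t\rangle\big)\le\sqrt{\tfrac T2\big((m+1)\ln N+m\ln T\big)}+\min\{m+1,N\}\,B_T.$$

*(iii) (**Internal and swap regret**.) Given a nonempty family $\mathcal F$ of maps $[N]\to[N]$,*
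$$\max_{\phi\in\mathcal F}\sum_{t=1}^T\sum_{i=1}^Np_t(i)\big(g_t(\phi(i))-g_t(i)\big)\le\sqrt{(T/2)\ln|\mathcal F|}+NB_T.$$

(Proved in the Appendix, Subsection 7.6.) Inequality (7) answers the first question of Li and Tewari. Its leading constant is optimal even among unconstrained algorithms, as $T$ and then $N$ tend to infinity (Cesa-Bianchi & Lugosi, 2006, Theorem 3.7).

The reduction in (i) does not use the horizon. Exponential weights with a time-varying rate has regret $O(\sqrt{T\ln N})$ for all $T$ (Cesa-Bianchi & Lugosi, 2006, Theorem 2.3), so a single Hannan consistent scheme has regret $O(\sqrt{T\ln N})+B_T$ for all $T$.

Part (iii) gives internal regret at most $\sqrt{T\ln N}+NB_T$ and swap regret at most $\sqrt{(T/2)N\ln N}+NB_T$. Hence players who only ever best-respond to subsets of the history can approach the set of correlated equilibria at the usual rates. Li and Tewari also hoped that such a procedure would be simpler than the generic reductions, and we make no claim on this point.

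In structured games, $\sqrt{T\ln N}$ may itself be far from optimal. Suppose that the payoff vectors belong to a known finite set $\mathcal G\subset E\cap[0,1]^N$. Define
$$M_T=\sup\ \mathbb E\Big[\max_j\sum_{t=1}^T\big(g_t(j)-\bar g_t(j)\big)\Big],\qquad \bar g_t=\mathbb E[g_t\mid g_1,\dots,g_{t-1}],$$
where the supremum is over all laws on $\mathcal G^T$. This is the standard martingale bound on unconstrained minimax regret, and it is at most twice the sequential Rademacher complexity (Abernethy et al., 2009; Rakhlin et al., 2015).

**Theorem 4.** *For every $T$, some sampling scheme has $R_T\le M_T+2B_T+2\ln N$ on all sequences in $\mathcal G^T$.*

(Proved in the Appendix, Subsection 7.7.) For example, let $g(j)=(1+\langle a_j,y\rangle)/2$, where the actions $a_j$ and the opponent's moves $y$ range over finite subsets of the Euclidean unit ball of $\mathbb R^D$. Then $d\le D+1$ and $M_T\le\sqrt T/2$. The regret is at most $\sqrt T/2+O(D^2\ln T+\ln N)$, with a leading term free of both $D$ and $N$.

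## 5 Sampling schemes and lower bounds

Li & Tewari (2018, Theorem B.1) show that the regret of Bernoulli sampling can be polynomial in $N$, and Kotłowski & Warmuth (2015) report a similar counterexample. A burn-in of order $N$ is in fact inherent in constraint (1).

**Theorem 5.** *Let $N\ge4$. For any tie-breaking rule, any sampling scheme and any $T$, some payoff sequence gives*
$$R_T\ge\tfrac14\min\{T,\lfloor N/2\rfloor-1\}.$$

(Proved in the Appendix, Subsection 7.8.)

**Corollary 1.** *Fix a deterministic rule, and let $R^*_T$ be the minimax regret over sampling schemes, with payoffs in $[0,1]^N$. There are absolute constants $c,C>0$ such that, for all $N\ge2$ and $T\ge1$,*
$$c\,\min\big\{T,\ N+\sqrt{T\ln N}\big\}\ \le\ R^*_T\ \le\ C\min\big\{T,\ N\ln N+\sqrt{T\ln N}\big\}.$$

(Proved in the Appendix, Subsection 7.9.) The optimal rate is thus attained once $T\ge N^2\ln N$, and is out of reach when $\ln N\ll T\ll N^2/\ln N$. For blind schemes, the dependence on $N$ remains polynomial however large $T$ is.

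**Theorem 6.** *Let $T\ge N\ge6$. For any tie-breaking rule and any blind scheme, some payoff sequence gives $R_T\ge\sqrt{NT}/32$.*

(Proved in the Appendix, Subsection 7.10.) Table 1 collects the bounds.

| Sampling | Ties | Regret | Ref |
|---|---|---|---|
| Bernoulli | uniform | $O(N^2\sqrt{T\ln\ln T})$ | Li & Tewari (2018) |
| prefixes | deterministic | $O(\sqrt{NT\ln(NT)})$ | Hazan & Koren (2016) |
| shadows | any | $\sqrt{(T/2)\ln N}+O(N^{3/2}\sqrt{\ln N}\,\ln T)$ | Thms 1, 3 |
| shadows, rank $d$ | any | $\sqrt{(T/2)\ln N}+O(d^2\ln T)$ | Thms 1, 3 |
| shadows | deterministic | $\sqrt{(T/2)\ln N}+O(N\ln(N+T))$ | Thms 2, 3 |
| every scheme | any | $\Omega(\min\{T,N\})$ | Thm 5 |
| every blind scheme | any | $\Omega(\sqrt{NT})$ for $T\ge N$ | Thm 6 |

*Table 1: Worst-case regret of best responses to subsets of the history.*

## 6 Conclusion

We have shown that restricting a player to best responses to subsets of the past adds only a term logarithmic in $T$ to the minimax regret. Sampled fictitious play can therefore attain the optimal rate, with the optimal constant, and can control internal, swap and tracking regret. To attain this rate it must look at the payoffs, and it must pay a burn-in of order $N$.

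The remaining gaps concern the additive term. For deterministic rules, Corollary 1 leaves a factor $\ln N$. For uniform tie-breaking, the exponent of $N$ lies between $1$ and $3/2$, and in games of rank $d$ the exponent of $d$ lies between $1$ and $2$.

## Appendix: contents

- Rounding and the one-round inequality: Subsections 7.1 and 7.2.
- The two shadows: Subsections 7.3 to 7.5.
- Regret bounds: Subsections 7.6 and 7.7.
- Lower bounds: Subsections 7.8 to 7.10.

## 7 Proofs

### 7.1 Proof of Lemma 1

Write $x=\sum_sw_sg_s$ with $w\in[0,1]^t$, and call a coordinate of $w$ *fractional* if it lies in $(0,1)$. Both parts use the following reduction.

Suppose that $n$ linear forms in $w$ are given and that more than $n$ coordinates are fractional. Some nonzero vector supported on the fractional coordinates is annihilated by all $n$ forms. Move $w$ along this vector until one more coordinate reaches $0$ or $1$. Repeating this leaves at most $n$ fractional coordinates. It changes neither the values of the forms nor any coordinate that is already in $\{0,1\}$.

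(i) The map $w\mapsto\sum_sw_sg_s$ has rank at most $d$, so we may assume that at most $d$ coordinates are fractional. Rounding each to the nearest integer gives an error of at most $d/2$ in sup norm.

Alternatively, round each fractional $w_s$ to $1$ with probability $w_s$, independently. Each coordinate of the error is then a sum of at most $d$ independent centred variables, each confined to an interval of length at most $1$. By Hoeffding's lemma it is sub-Gaussian with variance proxy $d/4$. The maximum of these $N$ coordinates and their negatives therefore has expectation at most $\sqrt{(d/2)\ln(2N)}$, and some outcome meets this bound.

(ii) Let $L_r(w)=\sum_sw_s(g_s(i)-g_s(k_r))$, a form with coefficients in $[-1,1]$. For $r=n,n-1,\dots,1$ in turn, apply the reduction to $L_1,\dots,L_r$. Then round the last fractional coordinate, if there is one, and let $I=\{s:w_s=1\}$.

At the end of stage $r$, the form $L_r$ still has its initial value $x(i)-x(k_r)$, and at most $r$ coordinates are fractional. Only these coordinates change afterwards, each by a net amount of at most $1$. The final value $\pi_I(i)-\pi_I(k_r)$ is therefore within $r$ of the initial one. ∎

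### 7.2 Proof of Lemma 2

The case $g=0$ is trivial. Otherwise, consider a line $\{y+\theta g:\theta\in\mathbb R\}$, with $y\in E$ orthogonal to $g$, that meets $Z$. It meets $Z$ in an interval $\theta\in[\theta_0,\theta_1]$, and it meets $(Z\oplus[0,g])\setminus Z$ in the interval $(\theta_1,\theta_1+1]$. Put
$$h(\theta)=\Psi(y+\theta g)-y(j)-\theta g(j),$$
so that $f=e^{-\beta h}$ on the line.

The function $h$ is convex, and $\langle p(y+\theta g),g\rangle-g(j)\in[-1,1]$ is a subgradient of $h$ at $\theta$. So $h$ is $1$-Lipschitz, and this subgradient equals $h'(\theta)$ almost everywhere. Hence
$$\begin{aligned}
\beta\int_{\theta_0}^{\theta_1}\big(g(j)-\langle p(y+\theta g),g\rangle\big)\,e^{-\beta h(\theta)}\,d\theta
&=e^{-\beta h(\theta_1)}-e^{-\beta h(\theta_0)}\\
&\le e^{-\beta h(\theta_1)}\\
&\le e^{\beta}\int_{\theta_1}^{\theta_1+1}e^{-\beta h(\theta)}\,d\theta .
\end{aligned}$$
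Integrating over $y$, Fubini's theorem gives
$$\beta\,\big(g(j)-\langle\nu,g\rangle\big)\int_Zf\le e^\beta\int_{(Z\oplus[0,g])\setminus Z}f.$$
The right-hand side is nonnegative, so we may take the positive part on the left. ∎

### 7.3 Proof of Theorem 1

Write $\zeta_t=\zeta^j_t$. We record two facts, which also serve in Subsection 7.5. First, since $Z_t=P_{t-1}\oplus Z_0\oplus[0,g_t]$, every $x\in Z_t$ can be written as
$$x=x'+v,\qquad x'\in P_{t-1},\quad v\in[-1,2]^N. \tag{8}$$
Second, since $\ln(1+u)\ge u/(1+u)$,
$$\ln(1+\zeta/c)\ge\zeta/(c+1)\qquad\text{for }\zeta\in[0,1],\ c>0. \tag{9}$$

Take $x\in Z_t$, and apply Lemma 1(i) to the point $x'$ of (8). This gives $I\subseteq[t-1]$ with
$$\langle b(I),x\rangle\ge\max\pi_I-\Delta-1\qquad\text{and}\qquad\max x\le\max\pi_I+\Delta+2.$$
Therefore
$$\max x-(2\Delta+3)\le\Psi_{t-1}(x)\le\max x\qquad\text{on }Z_t. \tag{10}$$

Define
$$F(x)=e^{-\beta(\max x-x(j))},\qquad W_t=\int_{Z_t}F.$$
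The weight $F$ does not depend on $t$. By (10), the function $f=e^{-\beta(\Psi_{t-1}(x)-x(j))}$ satisfies $F\le f\le e^{\beta(2\Delta+3)}F$ on $Z_t$.

The mixed action of Algorithm 1 at round $t$ is the vector $\nu$ of Lemma 2 for $Z=Z_{t-1}$ and $\Psi=\Psi_{t-1}$. That lemma gives
$$\zeta_tW_{t-1}\le\frac{e^{\beta(2\Delta+4)}}{\beta}\,(W_t-W_{t-1})=c\,(W_t-W_{t-1}),\qquad c=e(2\Delta+4).$$
Thus $W_t/W_{t-1}\ge1+\zeta_t/c$, and (9) yields
$$\sum_{t\le T}\zeta_t\le(c+1)\ln(W_T/W_0).$$

Now $F\le1$ everywhere, $F\ge e^{-2\beta}\ge1/2$ on $Z_0$, and $Z_T\subseteq(T+1)Z_0$. Hence $W_T/W_0\le2(T+1)^d\le(2T+2)^d$. Since $c+1\le6(\Delta+2)$, the theorem follows. ∎

### 7.4 Proof of Lemma 3

Let $\lambda=\lambda_{K_t}(x)$, and list $K_t$ as $k_1,\dots,k_n$ with $x(k_1)\ge\dots\ge x(k_n)$. The first $r$ terms of (6) are each at least $1/(\lambda-x(k_r))$, so
$$\lambda-x(k_r)\ge r\qquad\text{for all }r\in[n].$$
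Suppose that $x(i)>\lambda$ for some action $i$. Then $x(i)-x(k_r)>r$ for all $r$. Lemma 1(ii) gives $I\subseteq[t]$ with $\pi_I(i)>\pi_I(k_r)$ for all $r$. No member of $K_t$ maximises $\pi_I$, which contradicts $b(I)\in K_t$. ∎

### 7.5 Proof of Theorem 2

Equation (6) shows that $\lambda_K$ is nondecreasing in each coordinate, that $\lambda_K(x+a\mathbf 1)=\lambda_K(x)+a$ for every real $a$, and that $\lambda_K(x)\le\max x+N$. Write $\zeta_t=\zeta_t^j$, and put
$$f_t(x)=e^{-(\Phi_{K_t}(x)-x(j))},\qquad W_t=\int_{Z_t}f_t .$$

**Growth of the body.** Lemma 2 with $\beta=1$ gives
$$\int_{Z_t}f_{t-1}\ge(1+\zeta_t/e)\,W_{t-1}. \tag{11}$$

**Arrival of new actions.** Let $x\in Z_t$ and $\lambda=\lambda_{K_{t-1}}(x)$. The point $x'$ of (8) satisfies $x'\le x+\mathbf 1$ coordinatewise, so Lemma 3 gives
$$\max x\le\max x'+2\le\lambda_{K_{t-1}}(x')+2\le\lambda+3.$$
We may thus evaluate the objective in (5), for the set $K_t$, at $\lambda+4$. For $k\in K_{t-1}$ we have $-\ln(\lambda+4-x(k))\le-\ln(\lambda-x(k))$. For $k\in K_t\setminus K_{t-1}$ we have $-\ln(\lambda+4-x(k))\le0$. Hence
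$$\Phi_{K_t}\le\Phi_{K_{t-1}}+4\qquad\text{on }Z_t.$$

It follows that $W_t\ge e^{-4}\int_{Z_t}f_{t-1}$ when $K_t\ne K_{t-1}$, which happens at most $N-1$ times. In all other rounds, $W_t=\int_{Z_t}f_{t-1}$. Together with (11) and (9), this gives
$$\frac1{e+1}\sum_{t\le T}\zeta_t\le4(N-1)+\ln\frac{W_T}{W_0}. \tag{12}$$

**Initial and final weights.** With $K_0=\{k_0\}$ we have $\Phi_{K_0}(x)=x(k_0)+1$, so $f_0\ge e^{-3}$ on $Z_0$.

A point $x\in Z_T$ is within distance $1$ of $P_T$ in sup norm, so Lemma 3 gives $\lambda_{K_T}(x)\ge x(j)-2$. The coordinates of $x$ lie in $[-1,T+1]$, so $\lambda_{K_T}(x)-x(k)\le N+T+2$ for all $k$. Hence
$$f_T\le e^2(N+T+2)^N\qquad\text{on }Z_T.$$
Since $Z_T\subseteq(T+1)Z_0$, we obtain $\ln(W_T/W_0)\le5+2N\ln(N+T+2)$. Substituting this in (12), and using $e+1\le4$ and $4N+1\le5N$, gives the claim. ∎

### 7.6 Proof of Theorem 3

We use the following standard result (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2). For $M$ experts and any sequence of payoffs in $[0,1]$, exponential weights tuned to the horizon has regret at most $\sqrt{(T/2)\ln M}$.

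(i) Feed $\hat g_1,\hat g_2,\dots$ to the unconstrained algorithm, and let $a_t\in\triangle_N$ be its output at round $t$. Play $p_t=\sum_ja_t(j)\nu^j_t$, which lies in $C_{t-1}$. Then $\langle p_t,g_t\rangle=\langle a_t,\hat g_t\rangle$. For every $j$,
$$\sum_t\big(g_t(j)-\langle p_t,g_t\rangle\big)=\sum_t\big(g_t(j)-\hat g_t(j)\big)+\sum_t\big(\hat g_t(j)-\langle a_t,\hat g_t\rangle\big)\le B_T+V_T.$$

(ii) As in the usual analysis of tracking (Herbster & Warmuth, 1998), take one expert for each sequence of actions with at most $m$ switches. There are at most $N^{m+1}T^m$ of them. At round $t$, the expert $(j_1,\dots,j_T)$ recommends $\nu^{j_t}_t$ and earns $\hat g_t(j_t)$. We play the exponentially weighted average of the recommendations, which lies in $C_{t-1}$.

It remains to bound $\sum_t(g_t(j_t)-\hat g_t(j_t))$. The sequence uses at most $\min\{m+1,N\}$ distinct actions. Each such action $j$ contributes at most $B_T$, by (3) with $J=\{t:j_t=j\}$.

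(iii) We use the fixed-point construction of Stoltz & Lugosi (2005), Blum & Mansour (2007) and Gordon et al. (2008). Run exponential weights on $\mathcal F$, with weights $a_t$. The linear map
$$L_t(p)=\sum_{\phi\in\mathcal F}a_t(\phi)\sum_{i}p(i)\,\nu^{\phi(i)}_t$$
sends $\triangle_N$ into $C_{t-1}\subseteq\triangle_N$. It therefore has a fixed point $p_t\in\triangle_N$, and this point lies in $C_{t-1}$.

Play $p_t$, and give expert $\phi$ the payoff $\sum_ip_t(i)\hat g_t(\phi(i))\in[0,1]$. The $a_t$-average of these payoffs is $\langle L_t(p_t),g_t\rangle=\langle p_t,g_t\rangle$. So every $\phi\in\mathcal F$ satisfies
$$\sum_t\sum_ip_t(i)\big(\hat g_t(\phi(i))-g_t(i)\big)\le\sqrt{(T/2)\ln|\mathcal F|}.$$
We conclude by adding the inequality
$$\sum_t\sum_ip_t(i)\big(g_t(\phi(i))-\hat g_t(\phi(i))\big)\le\sum_t\sum_j\zeta^j_t\le NB_T.\qquad∎$$

### 7.7 Proof of Theorem 4

A scheme for horizon $T$ chooses $p_t\in C_{t-1}$ at each of finitely many histories. These choices form a polytope, and the regret on a fixed sequence is an affine function on it. By the minimax theorem, it suffices to achieve the bound in expectation against each law on $\mathcal G^T$, with a scheme that may depend on the law.

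Given the law, let $p_t$ maximise $\langle p,\bar g_t\rangle$ over $p\in C_{t-1}$. Put $\bar\zeta^j_t=\mathbb E[\zeta^j_t\mid g_1,\dots,g_{t-1}]$. Since $\nu^j_t$ lies in $C_{t-1}$ and is determined by the past,
$$\bar g_t(j)-\langle p_t,\bar g_t\rangle\le\bar g_t(j)-\langle\nu^j_t,\bar g_t\rangle\le\bar\zeta^j_t .$$
As $\mathbb E\langle p_t,g_t\rangle=\mathbb E\langle p_t,\bar g_t\rangle$, we get
$$\mathbb E R_T=\mathbb E\max_j\sum_t\big(g_t(j)-\langle p_t,\bar g_t\rangle\big)\le M_T+\mathbb E\max_j\sum_t\bar\zeta^j_t .$$

Since $e^{-z}\le1-z/2$ on $[0,1]$, the conditional expectation of $e^{-\zeta^j_t}$ is at most $e^{-\bar\zeta^j_t/2}$. Hence $\exp\big(\sum_{s\le t}(\bar\zeta^j_s/2-\zeta^j_s)\big)$ is a supermartingale starting at $1$. By (2),
$$\mathbb E\exp\Big(\tfrac12\sum_t\bar\zeta^j_t\Big)\le e^{B_T}.$$
Summing over $j$ and applying Jensen's inequality gives $\mathbb E\max_j\sum_t\bar\zeta^j_t\le2(B_T+\ln N)$. ∎

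### 7.8 Proof of Theorem 5

Let $n=\lfloor N/2\rfloor$. Label as $1,\dots,n$ the $n$ actions of smallest probability under $b(\emptyset)$, so that their total probability is at most $1/2$. All other actions always earn $0$. For $t\le m=\min\{T,n-1\}$ and $k\in[n]$, set
$$g_t(k)=\tfrac34\,\mathbf 1[k>t]+\tfrac1{4k}.$$
For $t>m$, set $g_t=0$.

Fix $t\le m$. In every round before $t$, action $t$ earned strictly more than each of $t+1,\dots,n$, and strictly more than each unlabelled action. For nonempty $I\subseteq[t-1]$, the response $b(I)$ is therefore supported on $[t]$, and earns at most $1/4$ at round $t$. The response $b(\emptyset)$ earns at most $1/2$. Action $n$ earns at least $3/4$. Hence $R_T\ge m/4$. ∎

### 7.9 Proof of Corollary 1

We have $N+T+2\le N^2(1+T/N^2)$, and $\ln(1+u)\le\sqrt u$ for $u\ge0$. Hence
$$N\ln(N+T+2)\le2N\ln N+\sqrt T.$$
The upper bound now follows from (7), Theorem 2 and the trivial bound $R_T\le T$.

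For the lower bound, it is classical that every online algorithm has worst-case regret $\Omega(\min\{T,\sqrt{T\ln N}\})$ (see Cesa-Bianchi & Lugosi, 2006, and Orabona & Pál, 2015). This suffices for $N\le3$. For $N\ge4$, Theorem 5 also gives $\Omega(\min\{T,N\})$. The larger of these two minima is at least half of $\min\{T,N+\sqrt{T\ln N}\}$. ∎

### 7.10 Proof of Theorem 6

Let $n=\lfloor(N-2)/4\rfloor\ge N/9$ and $m=\lfloor T/n\rfloor\ge T/(2n)$. Take the $2n+1\le N/2$ actions of smallest probability under $b(\emptyset)$. Their total probability is at most $1/2$. Name $2n$ of them $(l,+1)$ and $(l,-1)$ for $l\in[n]$, and call $l$ their *level*. The remaining one has level $n+1$. All other actions always earn $0$.

Split the first $nm$ rounds into $n$ consecutive phases of length $m$, and set $g_t=0$ afterwards. Draw independent uniform signs $\sigma_1,\dots,\sigma_{nm}$. Let $S_k$ be their sum over phase $k$, and let $\tau_k\in\{-1,+1\}$ be its sign, with $\tau_k=+1$ if $S_k=0$. Put $\varepsilon=1/(100T)$. At a round $t$ of phase $k$, an action of level $l$ earns
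$$\frac{1+u\,\sigma_t}{4}+\frac{\varepsilon}{l},\qquad\text{where }u=\begin{cases}0&\text{if }l<k,\\ \pm1&\text{for the action }(k,\pm1),\\ \tau_k&\text{if }l>k.\end{cases}$$

Fix a round $t$ of phase $k$ and a nonempty $I\subseteq[t-1]$. In every round before $t$, each action of level greater than $k$ had the same value of $u$ as the action $(k,\tau_k)$, and so earned strictly less. The actions that always earn $0$ also earned strictly less. The maximisers of $\pi_I$ are therefore its maximisers among the actions of level at most $k$.

Before round $t$, the payoffs of these actions are functions of $\sigma_1,\dots,\sigma_{t-1}$. So $b(I)$ is independent of $\sigma_t$ and supported on levels at most $k$, which gives
$$\mathbb E\langle b(I),g_t\rangle\le\tfrac14+\varepsilon.$$
The same bound holds for $I=\emptyset$, since $b(\emptyset)$ earns at most $\frac12(\frac12+\varepsilon)$. The scheme is blind, so $q_t$ does not depend on the signs, and $\mathbb E\langle p_t,g_t\rangle\le\frac14+\varepsilon$.

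The action of level $n+1$ earns at least $\frac14\big(nm+\sum_k|S_k|\big)$ in total. By Hölder's inequality,
$$\mathbb E|S_k|\ge\frac{(\mathbb ES_k^2)^{3/2}}{(\mathbb ES_k^4)^{1/2}}\ge\sqrt{m/3}.$$
Since $n\sqrt m\ge\sqrt{NT/18}$ and $n\sqrt m\ge1$,
$$\mathbb ER_T\ \ge\ \frac{n\sqrt m}{4\sqrt3}-\frac1{100}\ \ge\ 0.134\,n\sqrt m\ \ge\ \frac{\sqrt{NT}}{32}.$$
Some realisation of the signs has regret at least this large. ∎
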